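# System frequency in linearized power networks without proportionality: The role of fault location and inertia placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-bus model predicts the center-of-inertia (COI) frequency of a power system from fleet totals alone. Paganini and Mallada showed that it is exact on every network when machine dynamics are proportional to rating. For other fleets it has been justified in the limit of high algebraic connectivity. We drop both hypotheses, for linearized lossless networks with strictly passive primary control, and find that the answer depends on how the fault location is chosen.

For the *worst* location the model can fail completely. Any two non-proportional machine types can be assembled into a network, of arbitrarily high connectivity, whose COI response approximates on a finite horizon any prescribed continuous trajectory starting at zero.

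For a *typical* location the model is robust. Under uniform bounds on the machines, the root mean square of the peak error is at most a network-independent multiple of the departure from proportionality. It tends to zero if and only if a local average of that departure does, which can happen while the connectivity tends to zero.

Finally, consider first-order turbines with a common time constant, damping given by a fixed nonnegative combination of inertia and droop gain, and aggregate damping ratio at most 1/2. Here the model underestimates the mean Nadir of every non-proportional fleet on every network. Consequently, placing inertia in proportion to droop gain minimizes the worst-fault COI Nadir globally.

## I. INTRODUCTION

Requirements on inertia and primary reserve are usually computed as if all machines stood at one bus. Their inertias and control responses are added, and the Nadir and rate of change of frequency (RoCoF) are read from the step response of the resulting machine [3], [4]. The output is understood as a prediction of the COI frequency

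$$\bar w(t)=\frac{\sum_i m_iw_i(t)}{\sum_i m_i},\tag{1}$$

where $m_i$ and $w_i$ are the inertia and the frequency deviation at bus $i$. Neither the network nor the location of the fault enters the calculation.

Paganini and Mallada [1] gave this practice an exact basis. If every machine is a scaled copy of one representative machine, then (1) is independent of the network, and its Nadir and RoCoF have closed forms. Real fleets are not of this kind. Many units have no active governor, turbines differ in speed, and inverters supply droop with little inertia.

Later work has approached such fleets through *coherence*. The journal version [2] treats non-proportionality with robustness tools and recovers the aggregate behavior as the connectivity grows. Min, Paganini and Mallada [5] and Min, Pates and Mallada [6] show that the whole transfer matrix approaches rank one, for high algebraic connectivity or at low frequency. Random machines in tightly connected networks are also covered in [6]. Continental grids, however, have slow inter-area modes. Moreover, simulations in [5] show the COI following the aggregate model well away from the coherent limit.

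A related question is where inertia should be placed. It has been studied for $\mathcal H_2$ costs [7], by perturbation of homogeneous systems [8], and by local optimization under time-domain constraints [9].

In this paper we ask how much (1) depends on the network when neither proportionality nor high connectivity is assumed. We work with linearized lossless networks and strictly passive primary control, and prove three results.

- **The worst fault (Theorem 4).** Two non-proportional machine types, however similar, suffice to make the COI response to one fault approximate any continuous trajectory starting at zero, on any finite horizon. The network may be very large, but its algebraic connectivity can be as high as desired.
- **A typical fault (Theorem 5).** Under uniform bounds on the machines, the peak error of the single-bus model obeys a network-independent bound in mean square over fault locations. We give a necessary and sufficient condition for this error to vanish. For finitely many machine technologies with uniform damping, we determine it up to constant factors.
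- **The sign of the error (Theorem 9).** For the turbine model of [1] with a common time constant, under a structural condition on the damping and for aggregate damping ratio at most $1/2$, the single-bus Nadir is a lower bound on the mean Nadir. Equality holds only for proportional fleets. The hypothesis of [1] is therefore the optimal design on every network.

The starting point is classical reciprocity, which collects the COI responses to all $n$ faults into a single trajectory of the network. The first result exploits the amplification known in vehicle platoons as string instability [10]. The second uses Stein's maximal theorem [11], together with a comparison of damped waves and diffusion in the spirit of [12].

Section II sets up the model and the reciprocity formula. Sections III and IV treat worst and typical fault locations, and Section V treats the turbine model. Section VI concludes, and the longer proofs are in the Appendices.

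## II. DYNAMIC MODEL WITH NON-PROPORTIONAL MACHINES

There are $n\ge2$ buses, with angles $\theta_i$, frequencies $w_i=\dot\theta_i$ and power disturbances $u_i$. They obey

$$\theta_i=g_i(s)\big(u_i-(L\theta)_i\big),$$

where $L$ is the Laplacian of a connected graph with positive weights. A *fault at bus $j$* is a unit step in $u_j$, applied at rest. We use the same symbol for a signal and its Laplace transform.

### A. A family of passive machines

Choose ratings $f_i>0$ with $\sum_if_i=1$, and write

$$g_i(s)=\frac1{f_i\,s\,\big(\mu_is+a_i(s)\big)}.\tag{2}$$

Here $\mu_i$ and $a_i(s)$ are the inertia and the primary response on the machine's own base. Set

$$m_i=f_i\mu_i,\qquad m=\sum_im_i,\qquad \pi_i=\frac{m_i}m,\qquad \bar a(s)=\sum_if_ia_i(s).$$

For a stable proper transfer function $h$ we write $h(s)=h(\infty)+\int_0^\infty e^{-st}\check h(t)\,dt$.

**Assumption 1.** Each $a_i$ is real rational, proper and stable. There is a constant $A\ge1$ such that $m\ge1/A$ and, for all $i$, all real $\omega$ and all $t\ge0$,

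$$0<\mu_i\le A,\qquad \operatorname{Re}a_i(\mathrm j\omega)\ge\frac1A,\qquad a_i(\infty)\le A,\qquad |\check a_i(t)|+|\check a_i'(t)|\le Ae^{-t/A}.$$

Any finite fleet of stable proper rational responses with $\inf_\omega\operatorname{Re}a_i(\mathrm j\omega)>0$ satisfies this for some $A$. Individual inertias may be arbitrarily small without affecting $A$. Throughout, $C$ denotes a constant that depends on $A$ only, and in particular not on $n$, $L$ or the ratings.

**Example 1.** A machine with damping $d_i>0$, droop gain $r_i^{-1}\ge0$ and turbine time constant $\tau_i>0$ has

$$f_ia_i(s)=d_i+\frac{r_i^{-1}}{1+\tau_is}.\tag{3}$$

The case $r_i^{-1}=0$ is the swing equation, which also describes a droop-controlled grid-forming inverter.

The single-bus model and its step response are

$$\hat g(s)=\frac1{ms+\bar a(s)},\qquad y(s)=\frac{\hat g(s)}s.$$

We measure the departure from proportionality by the *mismatch vector* $\Delta(s)$, with entries

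$$\Delta_i(s)=\frac{\mu_i}m\,\bar a(s)-a_i(s).\tag{4}$$

It vanishes exactly when all the $g_i$ are multiples of one transfer function, which is the hypothesis of [1].

### B. Reciprocity

Let $F$, $\mu$ and $a(s)$ be the diagonal matrices with entries $f_i$, $\mu_i$ and $a_i(s)$. We use the bilinear form $\langle v,z\rangle=\sum_if_iv_iz_i$ and the norm $|v|^2=\sum_if_i|v_i|^2$. Note that $\langle\mathbf 1,\Delta\rangle=0$.

The matrix $\mathcal L=F^{-1}L$ is self-adjoint for this form. Its eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$ are those of the scaled Laplacian in [1], and $\mathcal L^\dagger$ denotes its inverse on $\mathbf 1^\perp$. The map from $u$ to $\theta$ is $R(s)F^{-1}$, where

$$R(s)=\big(s^2\mu+sa(s)+\mathcal L\big)^{-1}.$$

Let $x_j(t)$ be the COI frequency (1) after a fault at bus $j$, and let $\tilde x_j=x_j-y$ be the error of the single-bus model. A general step $u_0$ gives $\bar w=\sum_ju_{0j}x_j$.

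**Proposition 1.** *The vectors $x=(x_j)$ and $\tilde x=(\tilde x_j)$ satisfy*

$$x=\frac1mR\mu\mathbf 1,\qquad \tilde x=\hat g\,R\Delta,\tag{5}$$

$$\sum_j\pi_j\tilde x_j=\hat g\,\langle\tilde x,\Delta\rangle=\hat g^2\langle\Delta,R\Delta\rangle.\tag{6}$$

*Proof.* A fault at bus $j$ gives $w=RF^{-1}e_j$, with $e_j$ the $j$th coordinate vector. Since $R$ is symmetric for $\langle\cdot,\cdot\rangle$,

$$mx_j=\langle\mu\mathbf 1,RF^{-1}e_j\rangle=(R\mu\mathbf 1)_j.$$

Since $\mathcal L\mathbf 1=0$, we get $R^{-1}\tilde x=\mu\mathbf 1/m-\hat g\,(s\mu+a)\mathbf 1=\hat g\Delta$. Finally,

$$\sum_j\pi_j\tilde x_j=\langle\mu\mathbf 1/m,\hat gR\Delta\rangle=\hat g\langle x,\Delta\rangle,$$

and $x$ may be replaced by $\tilde x$ because $\langle\mathbf 1,\Delta\rangle=0$. ∎

Thus the COI response to a fault at bus $j$ equals the frequency *at bus $j$* when the disturbance is spread over all buses in proportion to inertia. Averaging over fault locations becomes averaging over buses, which energy arguments can control.

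### C. Energy estimates

**Lemma 2.** *Let Assumption 1 hold.*

*(i) For $\operatorname{Re}s\ge0$ and $s\neq0$, the operator norm of $sR(s)$ is at most $A$.*

*(ii) For real $v$, the signal $w(t)=\dot R(t)\mu v$ satisfies*

$$\langle w(t),\mu w(t)\rangle+\frac2A\int_0^t|w|^2\le\langle v,\mu v\rangle.$$

*(iii) For real $v\ne0$ with $\langle v,\mathbf 1\rangle=0$, put $X_v=\langle v,\mathcal L^\dagger v\rangle$, $w(t)=R(t)v$ and $\Gamma_v(t)=\int_0^t\langle v,w\rangle$. Then for $t>0$,*

$$\langle w(t),\mu w(t)\rangle+\frac2A\int_0^t|w|^2\le X_v,\qquad 0<\Gamma_v(t)\le2X_v.$$

*Proof.* By the minimum principle, $\operatorname{Re}a_i\ge1/A$ on the closed right half-plane. The Hermitian part of $(sR)^{-1}=s\mu+a+\mathcal L/s$ is therefore at least $1/A$, which gives (i).

By Parseval's identity and causality, $\int_0^t\langle w,a*w\rangle\ge A^{-1}\int_0^t|w|^2$. Hence a solution of $\mu\dot w+a*w+\mathcal L\theta=u$, with $u$ constant and $\theta(0)=0$, obeys

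$$\langle w,\mu w\rangle+\langle\theta,\mathcal L\theta\rangle+\frac2A\int_0^t|w|^2\le\langle w(0),\mu w(0)\rangle+2\langle u,\theta\rangle.$$

For (ii), take $u=0$ and $w(0)=v$.

For (iii), take $u=v$ and $w(0)=0$. Then $\Gamma_v=\langle v,\theta\rangle$ and $\Gamma_v^2\le X_v\langle\theta,\mathcal L\theta\rangle$. As $\dot w(0)\neq0$,

$$0<\langle w,\mu w\rangle+\frac2A\int_0^t|w|^2\le2\Gamma_v-\frac{\Gamma_v^2}{X_v}\le X_v,$$

and both claims follow. ∎

Two bounds with explicit constants are immediate.

**Proposition 3.** *Under Assumption 1, on every network and for all $t,T\ge0$,*

$$\sum_j\pi_j\dot x_j(t)^2\le\frac1{m^2},\tag{7}$$

$$\Big(\sum_j\pi_j\max_{t\le T}\tilde x_j(t)^2\Big)^{1/2}\le\frac1{\sqrt m}\int_0^T(T-t)\,\big|\mu^{-1/2}(\hat g\Delta)(t)\big|\,dt.\tag{8}$$

*Proof.* Note that $\sum_j\pi_jz_j^2=|\mu^{1/2}z|^2/m$. Lemma 2(ii) with $v=\mathbf 1/m$ gives (7). The same lemma gives $|\mu^{1/2}\dot R(t)z|\le|\mu^{-1/2}z|$ for all real $z$. Now use $\dot{\tilde x}=\dot R*(\hat g\Delta)$, the bound $\max_{t\le T}|\tilde x_j|\le\int_0^T|\dot{\tilde x}_j|$, and Minkowski's inequality. ∎

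Equality holds in (7) at $t=0^+$. So the RoCoF formula of [1] remains true for all our fleets, in mean square over fault locations.

## III. THE WORST FAULT LOCATION

One might hope for bounds like (7) and (8) for each fault separately. We show that this fails as soon as two non-proportional machine types are available. By (2), after rescaling their ratings, two such types have $\mu_i=1$ and distinct primary responses.

**Theorem 4.** *Let $a^0\ne a^1$ be two primary responses as in Assumption 1. Let $T,\Lambda,\varepsilon>0$, and let $x^\star$ be any continuous real function on $[0,T]$ with $x^\star(0)=0$. Then there is a connected network of machines with $f_i=1/n$, $\mu_i=1$ and $a_i\in\{a^0,a^1\}$ such that:*

- *fewer than $\varepsilon n$ machines have the response $a^1$;*
- *$\lambda_1\ge\Lambda$;*
- *for some bus $j$, $\ \max_{t\le T}|x_j(t)-x^\star(t)|<\varepsilon$.*

The proof is in Appendix A. We make the following comments.

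- There is a dichotomy. With $a^0=a^1$, all networks and faults produce the same system frequency [1]. With $a^0\ne a^1$, however close the two are, they produce a dense set of trajectories. The COI Nadir and RoCoF are then unbounded over networks, and the COI frequency can swing far in the direction opposite to the disturbance.
- If unequal ratings are allowed, a *single* machine of the second type is enough.
- There is no conflict with [5], [6]. Those works bound the error in operator norm, and on that scale the common response to one fault has size of order $n^{-1/2}$.
- The proof gives no bound on $n$, and the networks are not meant to be realistic. They show that machine data and a lower bound on $\lambda_1$ cannot certify every fault uniformly in $n$.

**Remark 1.** The horizon must be finite. For real $s>0$ we have $(s^2+sa_i)x_i+(\mathcal Lx)_i=1$. Considering the largest and smallest entries of $x(s)$ shows that each $x_j(s)$ lies between $1/(s^2+sa^0)$ and $1/(s^2+sa^1)$. Exponentially weighted time averages are thus constrained, although peaks are not.

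## IV. A TYPICAL FAULT LOCATION

### A. Quantifying the error of the single-bus model

For a vector signal $z(t)$, define

$$\|z\|_*^2=\sum_jf_j\sup_{t\ge0}z_j(t)^2,\qquad\text{and set}\quad\mathcal E=\|\tilde x\|_*.$$

The supremum is inside the sum, so each fault is judged at its own worst time. In particular, the faults whose Nadir $\|x_j\|_\infty$ differs from $\|y\|_\infty$ by more than $K\mathcal E$ occur at buses of total rating at most $1/K^2$.

We compare $\mathcal E$ with the *filtered mismatch*

$$H_\gamma=\big|(I+\mathcal L)^{-\gamma}\Delta(\infty)\big|+\int_0^\infty\big|(I+\mathcal L)^{-\gamma}\check\Delta(t)\big|\,dt,\qquad\gamma\ge0.$$

The quantity $H_0$ depends on the machines only, and $H_\gamma$ is nonincreasing in $\gamma$. The matrix $(I+\mathcal L)^{-1}$ is nonnegative with unit row sums. So $H_1$ is the size of the mismatch after it has been averaged over the electrical neighborhood of each bus.

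**Theorem 5.** *Let Assumption 1 hold.*

*(a) On every network,*

$$\mathcal E\le CH_{2/3}\le CH_0,\qquad \sup_{t\ge0}\Big|\sum_j\pi_j\tilde x_j(t)\Big|\le CH_0^2.$$

*(b) Along any sequence of fleets and networks with the same $A$,*

$$\mathcal E\to0\quad\text{if and only if}\quad H_1\to0.$$

*(c) Suppose that all the $a_i$ lie in a fixed finite-dimensional space $\mathcal V$ of stable proper real rational functions. Then $H_1\le C'\mathcal E$. If also $a_i(\infty)/\mu_i$ is independent of $i$, then*

$$H_1/C'\le\mathcal E\le C'H_1.$$

*Here $C'$ depends only on $A$ and $\mathcal V$.*

For Example 1, parts (a) and (b) allow all four parameters to vary from bus to bus. Part (c) asks that the $\tau_i$ come from a fixed finite list, and its second statement also asks for a uniform ratio $d_i/m_i$.

The main step is the following maximal inequality, proved in Appendix B.

**Lemma 6.** *Under Assumption 1, $\int_0^\infty|\hat g(t)|\,dt\le C$, and for every real $v$,*

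$$\|\hat gRv\|_*\le C\,\big|(I+\mathcal L)^{-2/3}v\big|,\tag{9}$$

$$\big\|(1+s)^{-1}\hat gRv\big\|_*\le C\,\big|(I+\mathcal L)^{-1}v\big|.\tag{10}$$

*Proof of Theorem 5.* (a) By (5), $\tilde x$ is the sum of the signal $\hat gR\Delta(\infty)$ and the integral over $t'$ of the signals $\hat gR\check\Delta(t')$, each delayed by $t'$. The norm $\|\cdot\|_*$ is invariant under delays. So Minkowski's inequality and (9) give $\mathcal E\le CH_{2/3}$. By the first equality in (6), the mean error is at most $\mathcal EH_0\int|\hat g|$, which is at most $CH_0^2$.

(b) Hölder's inequality, applied to the eigenvector expansion and then in time, gives $H_{2/3}\le H_1^{2/3}H_0^{1/3}$. Since $H_0\le C$, part (a) shows that $H_1\to0$ implies $\mathcal E\to0$.

For the converse, let $s\in[1,2]$. The Laplace transform satisfies $|\tilde x(s)|\le\mathcal E$, and (5) gives

$$(I+\mathcal L)^{-1}\Delta(s)=(ms+\bar a)\,(I+\mathcal L)^{-1}(s^2\mu+sa+\mathcal L)\,\tilde x(s).$$

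Both $(I+\mathcal L)^{-1}$ and $(I+\mathcal L)^{-1}\mathcal L$ are contractions. Hence

$$\big|(I+\mathcal L)^{-1}\Delta(s)\big|\le C\mathcal E,\qquad1\le s\le2.\tag{11}$$

Suppose that $\mathcal E\to0$, and put $B=(I+\mathcal L)^{-1}\Delta$. Assumption 1 gives $|B(\infty)|\le C$ and $|\check B(t)|+|\check B'(t)|\le Ce^{-t/A}$.

Choose any real unit vector $v$ for each system in the sequence. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $\langle v,B(\infty)\rangle$ converges and $\langle v,\check B(\cdot)\rangle$ converges uniformly. By (11), the limiting transfer function vanishes on $[1,2]$, so both limits are zero.

Taking $v$ parallel to $B(\infty)$, or to $\check B(t)$ for a fixed $t$, shows that these vectors tend to zero in norm. Dominated convergence gives $H_1\to0$.

(c) Evaluations at points of $[1,2]$ separate the elements of $\mathcal V$. So there are points $s_\ell\in[1,2]$ and a basis $c_\ell$ of $\mathcal V$ with $h=\sum_\ell h(s_\ell)c_\ell$ for all $h\in\mathcal V$. Each $\Delta_i$ lies in $\mathcal V$, so

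$$\Delta(s)=\sum_\ell c_\ell(s)\Delta(s_\ell).$$

Now (11) gives $H_1\le C'\mathcal E$.

If $a_i(\infty)/\mu_i$ is constant, then $\Delta(\infty)=0$, and we make the same expansion in the strictly proper subspace of $\mathcal V$. Each $(1+s)c_\ell$ is then stable and proper. So (10) gives

$$\mathcal E\le C'\sum_\ell\big|(I+\mathcal L)^{-1}\Delta(s_\ell)\big|,$$

and each term of the sum is at most $H_1$. ∎

**Remark 2.** Since $\langle\mathbf 1,\Delta\rangle=0$, we have $H_1\le H_0/(1+\lambda_1)$. Proportionality ($H_0=0$) and high connectivity ($\lambda_1\to\infty$) are thus two ways of meeting the condition in (b). The condition itself asks only that the *local mix* of machines be the same across the grid, in mean square.

### B. Randomly sited machines

The next result shows that the criterion can hold in networks with arbitrarily slow inter-area modes.

**Corollary 7.** *Fix two non-proportional machine types $(\mu^0,a^0)$ and $(\mu^1,a^1)$ as in Assumption 1, and let $f_i=1/n$. Give each bus the second type independently with probability $p$. Then on every network*

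$$\frac{p(1-p)}{C'n}\sum_{k\ge1}\frac1{(1+\lambda_k)^2}\ \le\ \mathbb E[\mathcal E^2]\ \le\ \frac{C'p(1-p)}n\sum_{k\ge1}\frac1{(1+\lambda_k)^{4/3}}.$$

*In particular, let $\mathcal L$ be $b$ times the Laplacian of the periodic $N\times N$ grid, where $N\ge3$, $n=N^2$ and $1\le b\le n$. Then for every bus $j$,*

$$\frac{p(1-p)}{C'b}\ \le\ \mathbb E\Big[\sup_{t\ge0}\tilde x_j(t)^2\Big]\ \le\ \frac{C'p(1-p)}b.$$

*The constant $C'$ depends only on the two types.*

*Proof.* Let $\chi$ be the indicator vector of the second type and $\bar\chi$ its average. Substitution in (4) gives

$$\Delta=\frac{\mu^1a^0-\mu^0a^1}m\,(\chi-\bar\chi\mathbf 1),$$

where $m$ lies between $\mu^0$ and $\mu^1$. So $H_\gamma$ is comparable to $|(I+\mathcal L)^{-\gamma}(\chi-\bar\chi\mathbf 1)|$. The expected square of this norm is $p(1-p)n^{-1}\sum_{k\ge1}(1+\lambda_k)^{-2\gamma}$. Theorem 5(a) and (c) give the first claim.

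On the grid the eigenvalues are $4b\,[\sin^2(\pi k_1/N)+\sin^2(\pi k_2/N)]$, for integer pairs $k\in(-N/2,N/2]^2$. They are comparable to $b(k_1^2+k_2^2)/n$. The nonzero pairs with $k_1^2+k_2^2\le n/b$ contribute an amount of order $n/b$ to each sum. The remaining pairs contribute $O(n/b)$, since $4/3>1$. By translation invariance, the expectation is the same at every bus. ∎

On this grid $\lambda_1$ is of order $b/n$. If $b\to\infty$ and $b/n\to0$, the single-bus model becomes exact in mean square while the algebraic connectivity tends to zero. Up to the weights in the two sums, the squared error is the variance of the machine mix times the fraction of slow modes.

## V. MODEL WITH TURBINE DYNAMICS

We now determine the sign of the mean error (6) for the machines of Example 1. Inertias $m_i>0$ and droop gains $r_i^{-1}\ge0$ may be placed arbitrarily. Write $d=\sum_id_i$ and $r^{-1}=\sum_ir_i^{-1}>0$.

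**Assumption 2.** The machines have the form (3) with $\tau_i=\tau$ and $d_i=\alpha m_i+\beta r_i^{-1}>0$, for fixed $\alpha,\beta\ge0$. The aggregate damping ratio satisfies

$$\zeta=\frac{m+d\tau}{2\sqrt{m\tau(d+r^{-1})}}\le\frac12.\tag{12}$$

The case $\beta=0$ is uniform damping. The case $\alpha=0$ keeps all primary control proportional to rating and leaves the inertia free. For per-unit values $d=1$ and $r=0.05$, condition (12) holds whenever $0.06\le m/\tau\le18$.

The single-bus model is now the representative machine of [1]. Its Nadir $\|y\|_\infty$ is attained at the first zero $t^*$ of $\dot y$, and is given in closed form in [1, Proposition 3].

### A. The mean Nadir

Let $\rho_i=r_i^{-1}/r^{-1}$ be the droop shares, and let $\boldsymbol\pi$ and $\boldsymbol\rho$ be the vectors of inertia and droop shares. Define

$$X=(\boldsymbol\pi-\boldsymbol\rho)^TL^\dagger(\boldsymbol\pi-\boldsymbol\rho),\qquad \delta(s)=r^{-1}\Big(\beta+\frac1{1+\tau s}\Big)\hat g(s),\qquad\psi(s)=\delta(s)^2.$$

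The number $X$ is the effective reactance between the distribution of inertia and the distribution of droop. The function $\psi$ does not depend on the network or on the placement. The following lemma is proved in Appendix C.

**Lemma 8.** *Under Assumption 2, $\dot\psi(t)>0$ for $0<t\le t^*$.*

**Theorem 9.** *Let Assumption 2 hold, on any connected network. If $\boldsymbol\pi=\boldsymbol\rho$, then $x_j=y$ for all $j$. Otherwise,*

$$0<\sum_j\pi_jx_j(t)-y(t)\le2X\psi(t)\qquad\text{for }0<t\le t^*,\tag{13}$$

*and consequently*

$$\max_j\|x_j\|_\infty\ \ge\ \sum_j\pi_j\|x_j\|_\infty\ >\ \|y\|_\infty.\tag{14}$$

*If $L$ is replaced by $\kappa L$ and $\kappa\to\infty$, the middle term of (13) equals $X\psi(t)/\kappa+O(\kappa^{-3/2})$, with $X$ computed from the original $L$.*

*Proof.* Substituting (3) in (4), the terms in $\alpha$ cancel, and

$$\hat g\Delta=\delta(s)\,\xi,\qquad\xi=F^{-1}(\boldsymbol\pi-\boldsymbol\rho).$$

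If $\xi=0$, then $\tilde x=0$ by (5). Otherwise Lemma 2(iii) applies to $\xi$, with $X_\xi=X$. By (6), the mean error has transform $\psi(s)\langle\xi,R(s)\xi\rangle$. Both $\psi(t)$ and $\Gamma_\xi(t)$ vanish at $t=0$, so integration by parts gives

$$\sum_j\pi_j\tilde x_j(t)=\int_0^t\dot\psi(t-t')\,\Gamma_\xi(t')\,dt'.$$

Lemma 8 and the bounds $0<\Gamma_\xi\le2X$ give (13). Evaluating at $t^*$ gives (14).

For the last claim, let $v=\mathcal L^\dagger\xi$, and let $R_\kappa$ correspond to $\kappa L$. From $\kappa R_\kappa\xi=v-R_\kappa(s^2\mu+sa)v$ and symmetry we obtain

$$\kappa\,\psi\langle\xi,R_\kappa\xi\rangle=X\psi-\big\langle R_\kappa\xi,\ \psi\,(s^2\mu+sa)v\big\rangle.$$

The second entry of the bracket is stable, proper and independent of $\kappa$. By Lemma 2(iii), $\sup_t|R_\kappa(t)\xi|=O(\kappa^{-1/2})$. ∎

### B. Placement of inertia and droop

Fix $m$, $r^{-1}$, $\tau$, $\alpha$ and $\beta$ as in Assumption 2. Then $y$ is fixed, and Theorem 9 has the following consequences.

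- On every network, the placements that minimize the worst-fault COI Nadir $\max_j\|x_j\|_\infty$ are exactly those with

$$\frac{m_i}m=\frac{r_i^{-1}}{r^{-1}}\qquad\text{for all }i.$$

- Given positive droop gains, the optimal placement of inertia is therefore unique. So is the optimal placement of droop given the inertias. Neither depends on the network.
- The minimum value is the Nadir computed in [1]. If a non-proportional fleet just meets a Nadir limit according to the single-bus model, then some fault violates that limit.
- On stiff networks, the mean excess at $t^*$ is asymptotic to $\psi(t^*)$ times the reactance between inertia and droop. So the upper bound in (13) is tight within a factor of two.

## VI. CONCLUSIONS

We have examined how far the network independence of the system frequency extends beyond proportional machines, for linearized lossless networks with strictly passive primary control. For individual faults it can be destroyed by an arbitrarily small mismatch. For most faults it survives on every network, and under uniform bounds on the machines the error vanishes exactly when the locally averaged mismatch does. For turbine fleets satisfying Assumption 2, the mean error up to the Nadir is always on the unsafe side, and proportional placement is optimal.

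Several questions remain. The constants in Theorem 5 are not optimized, and they grow as the damping decreases, although (7), (8) and (13) do not involve $A$. We do not know whether (12) is needed for the worst-fault conclusion in (14). Line losses, governor saturation and non-passive turbines are outside our analysis.

## APPENDIX A: PROOF OF THEOREM 4

We first build one-way networks, then show that their responses are dense, and finally approximate them by ordinary networks. Put $z(s)=s^2+sa^0(s)$, $y_0=1/z$ and $b=\Lambda+1$. Since $\mu_i=m=1$, equation (5) reads

$$(s^2+sa_i)x_i+(\mathcal Lx)_i=1.\tag{15}$$

### One-way networks

Consider (15) on nodes $0,\dots,N$, with $\mathcal L$ replaced by the triangular matrix

$$(\mathcal L^\infty x)_i=\sum_{l<i}b_{il}(x_i-x_l),\qquad b_{il}\ge0.$$

We say that $i$ *follows* $l$ with weight $b_{il}$. Node 1 has response $a^1$, and all other nodes have $a^0$. The nodes are arranged as follows.

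- Node 0 follows no node, and node 1 follows node 0 with weight $b$.
- Finitely many disjoint chains start from node 1. Chain $\ell$ has $k_\ell\ge1$ nodes, each following its predecessor with weight $\lambda^{(\ell)}>b$.
- Node $N$ follows the end of chain $\ell$ with weight $bp_\ell$, where $p_\ell>0$ and $\sum_\ell p_\ell=1$.

Then $x_0=y_0$, and

$$x_1-y_0=\frac{s(a^0-a^1)y_0}{s^2+sa^1+b},\qquad\Big(z+\sum_lb_{il}\Big)(x_i-y_0)=\sum_lb_{il}(x_l-y_0)\quad(i\ge2).$$

It follows that $x_N-y_0=\sum_\ell p_\ell\,q_{k_\ell,\lambda^{(\ell)}}$, where

$$q_{k,\lambda}=\Big(\frac\lambda{z+\lambda}\Big)^kq,\qquad q=\frac b{z+b}\cdot\frac{s(a^0-a^1)y_0}{s^2+sa^1+b}.$$

The function $q$ is rational and nonzero, and it is $O(s^{-5})$ at infinity.

### Density

**Lemma 10.** *The convex hull of $\{q_{k,\lambda}(t):k\ge1,\ \lambda>b\}$ is dense in the space of continuous functions on $[0,T]$ that vanish at $0$.*

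*Proof.* Suppose not. By the Hahn–Banach theorem, there are a nonzero finite signed measure $\nu$ on $(0,T]$ and a constant $K$ such that

$$\int q_{k,\lambda}\,d\nu\le K\qquad\text{for all }k\ge1,\ \lambda>b.\tag{16}$$

For complex $\lambda$, let $h_\lambda(t)$ be the inverse transform of $1/(z+\lambda)$, and set

$$\Phi(\lambda)=\int(h_\lambda*q)\,d\nu.$$

We have $h_\lambda=\sum_{k\ge0}(-\lambda)^ky_0^{*(k+1)}$. On $[0,T]$ there is a bound $|y_0(t)|\le K_0t$, so

$$|y_0^{*(k+1)}(t)|\le\frac{K_0^{k+1}t^{2k+1}}{(2k+1)!}.$$

Hence $\Phi$ is entire, of order at most $1/2$.

*Step 1: $\Phi$ is bounded.* For $k\ge0$ and $\lambda>b$, (16) gives

$$\frac{(-1)^k}{k!}\Phi^{(k)}(\lambda)=\lambda^{-k-1}\int q_{k+1,\lambda}\,d\nu\le K\lambda^{-k-1}.$$

This says that $K/\lambda-\Phi(\lambda)$ is completely monotone on $(b,\infty)$. By Bernstein's theorem [13], it is there the Laplace transform of a positive measure. The identity extends analytically to $\operatorname{Re}\lambda>b$, so $\Phi$ is bounded on $\operatorname{Re}\lambda\ge b+1$. Since the order of $\Phi$ is less than one, the Phragmén–Lindelöf theorem [14] bounds it on the complementary half-plane too.

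*Step 2: $\nu=0$.* Near infinity we can write $z=\varrho^2$, where $\varrho(s)=s\sqrt{1+a^0(s)/s}=s+O(1)$ is analytic. Choose $s_0$ to the right of all poles of $q$, and so large that $|\varrho'-1|\le1/2$ and $\operatorname{Re}\varrho\ge1$ on $\operatorname{Re}s\ge s_0$. For $s$ and $\sigma$ in this half-plane,

$$|z(s)-z(\sigma)|=|\varrho(s)-\varrho(\sigma)|\,|\varrho(s)+\varrho(\sigma)|\ge|s-\sigma|.$$

Take $\sigma\ge s_0+1$ real and $\lambda=-z(\sigma)$. The only possible pole of $q/(z+\lambda)$ in the half-plane is a simple one at $\sigma$. Shifting the inversion contour gives

$$(h_\lambda*q)(t)=\frac{q(\sigma)}{z'(\sigma)}e^{\sigma t}+\frac1{2\pi\mathrm j}\int_{\operatorname{Re}s=s_0}\frac{q(s)e^{st}}{z(s)-z(\sigma)}\,ds.$$

The integral is bounded uniformly in $\sigma$ and in $t\le T$. Since $\Phi$ is bounded and $q/z'$ is a nonzero rational function, the function

$$W(\sigma)=\int e^{\sigma t}\,d\nu(t)$$

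is $O(\sigma^P)$ as $\sigma\to+\infty$, for some integer $P\ge0$.

The function $W$ is entire, of exponential type, and bounded on $\operatorname{Re}\sigma\le0$. Apply the Phragmén–Lindelöf theorem to $W(\sigma)/(1+\sigma)^P$ in each of the two right quadrants. It shows that $W$ has polynomial growth in the whole plane, so $W$ is a polynomial.

Since $\nu$ has no mass at $0$, we have $W(\sigma)\to0$ as $\sigma\to-\infty$. Thus $W\equiv0$ and $\nu=0$, a contradiction. ∎

Applying the lemma to $x^\star-y_0$, we fix a one-way network with $\max_{t\le T}|x_N-x^\star|<\varepsilon/2$.

### Realization by an undirected network

Let $Q$ be a large integer. Replace node $i$ by a cluster of $Q^{N-i}$ identical machines of its type. We specify the line weights in $\mathcal L=nL$.

- If $i$ follows $l$, join each machine of cluster $i$ to each machine of cluster $l$ with weight $b_{il}/Q^{N-l}$.
- Join all pairs within cluster 0 with weight $b/Q^N$.

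This graph is connected and undirected. A machine of cluster $i$ sees total weight $b_{il}$ toward cluster $l$. A machine of cluster $l$ sees only $b_{il}Q^{l-i}$ toward cluster $i$.

The vectors that are constant on clusters form an invariant subspace for $\mathcal L$ and $a(s)$. On this subspace $\mathcal L$ acts by a matrix $\mathcal L^Q$ of size $N+1$, and $\mathcal L^Q\to\mathcal L^\infty$ as $Q\to\infty$. The solution of (15) lies in this subspace. By continuous dependence for linear differential equations, it converges uniformly on $[0,T]$ to the one-way solution. So for large $Q$, the single bus $j$ of cluster $N$ satisfies $\max_{t\le T}|x_j-x^\star|<\varepsilon$.

The eigenvalues of $\mathcal L^Q$ converge to the diagonal entries of $\mathcal L^\infty$. One of these is zero, and the others are at least $b$. The rest of the spectrum of $\mathcal L$ comes from vectors with zero sum supported on one cluster. These are eigenvectors with eigenvalue at least $b$; for cluster 0 this is due to its internal lines. Hence $\lambda_1\ge\Lambda$ for large $Q$.

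Finally, cluster 1 contains a fraction less than $1/Q$ of the machines. This proves the theorem. Merging each cluster into one larger machine gives the version with a single machine of the second type. ∎

## APPENDIX B: PROOF OF LEMMA 6

Write $\|z\|_2^2=\int_0^\infty|z(t)|^2dt$. If $z$ vanishes at $t=0$, then $z_j(t)^2\le2\int_0^\infty|z_j\dot z_j|$, and so

$$\|z\|_*^2\le2\|z\|_2\|\dot z\|_2.\tag{17}$$

On $\operatorname{Re}s\ge0$, Assumption 1 gives $|a_i(s)|+|a_i'(s)|\le C$ and $|ms+\bar a|\ge\max\{1/A,\ |s|/A-C\}$. Therefore

$$|\hat g(s)|+|\hat g'(s)|\le\frac C{1+|s|}.\tag{18}$$

By Parseval's identity, $\int(1+t^2)\hat g(t)^2dt\le C$. The Cauchy–Schwarz inequality then gives $\int|\hat g|\le C$.

### Comparison with a diffusion

Let $D=a(s)|_{s=0}$, whose entries lie between $1/A$ and $C$. Let $P(s)=(sD+\mathcal L)^{-1}$, so that $P(t)=e^{-tD^{-1}\mathcal L}D^{-1}$. The semigroup $e^{-tD^{-1}\mathcal L}$ is Markov, and it is reversible for the weights $f_iD_{ii}$.

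Stein's maximal theorem [11, Ch. III] states that, for a reversible Markov semigroup $S_t$, the $L^2$ norm of $\sup_t|S_tv|$ is at most an absolute constant times that of $v$. Our two sets of weights are comparable, so $\|Pv\|_*\le C|v|$. Since $\int|\hat g|\le C$, we also have $\|\hat gPv\|_*\le C|v|$.

As in Lemma 2(i), $sP$ has norm at most $A$ on $\operatorname{Re}s\ge0$. Hence $R-P$ has norm at most $2A/|s|$ there. The identity

$$R-P=-(sR)\Big(\mu+\frac{a(s)-D}s\Big)(sP)$$

shows that its norm is also at most $C$. So the rational function $z=\hat g(R-P)v$ satisfies $|z(s)|\le C|v|/(1+|s|)^2$ on that half-plane. Thus $\|z\|_2+\|\dot z\|_2\le C|v|$, and (17) gives $\|z\|_*\le C|v|$. Adding the two estimates,

$$\|\hat gRv\|_*\le C|v|.\tag{19}$$

### Fast modes

Suppose that $\langle v,\mathbf 1\rangle=0$, and put $u=\mathcal L^\dagger v$. Since $R\mathcal L=I-R(s^2\mu+sa)$,

$$\hat gRv=\hat gu-(s\hat g)(sR\mu u)-(sR)(\hat gau).$$

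Each term has $\|\cdot\|_2$ norm at most $C|u|$. This follows from (18), together with Lemma 2(ii) for the second term and Lemma 2(i) for the third. Using Lemma 2(iii) for the derivative, we obtain

$$\|\hat gRv\|_2\le C|\mathcal L^\dagger v|,\qquad\|s\hat gRv\|_2\le C\langle v,\mathcal L^\dagger v\rangle^{1/2}.\tag{20}$$

### Summation

Write a general $v$ as $v_{\rm lo}+v_{\rm hi}$, with $v_{\rm hi}=\sum_{k\ge0}v^{(k)}$. Here $v_{\rm lo}$ and $v^{(k)}$ are the spectral projections of $v$ onto the eigenvalues of $\mathcal L$ in $[0,1]$ and in $(2^k,2^{k+1}]$.

We have $|v_{\rm lo}|\le2|(I+\mathcal L)^{-1}v|$. So (19) handles $v_{\rm lo}$ in both (9) and (10).

By (17) and (20),

$$\|\hat gRv^{(k)}\|_*\le C2^{-3k/4}|v^{(k)}|\le C2^{-k/12}\big|(I+\mathcal L)^{-2/3}v\big|.$$

Summing over $k$ proves (9).

For (10), let $z=(1+s)^{-1}\hat gRv_{\rm hi}$. Both $\|z\|_2$ and $\|\dot z\|_2$ are at most $\|\hat gRv_{\rm hi}\|_2$. By (20), this is at most $C|(I+\mathcal L)^{-1}v|$, and (17) completes the proof. ∎

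## APPENDIX C: PROOF OF LEMMA 8

Rescale time so that $m\tau=d+r^{-1}$. Writing $\propto$ for equality up to a positive constant, we have

$$\hat g(s)\propto\frac{s+2\zeta-\eta_0}{s^2+2\zeta s+1},\qquad\delta(s)\propto\frac{1+\eta s}{s^2+2\zeta s+1},$$

where

$$\eta_0=\frac{d\tau}{d+r^{-1}},\qquad\eta=\frac{\beta\tau}{1+\beta}.$$

Since $d\ge\beta r^{-1}$ and $2\zeta=\eta_0+1/\tau$, we have $0\le\eta\le\eta_0<2\zeta$.

Put $\zeta=\sin\vartheta$ and $\omega=\cos\vartheta$, with $0<\vartheta\le\pi/6$. Define $\varphi,\varphi_0\in[-\vartheta,\vartheta]$ by $\tan\varphi=(\zeta-\eta)/\omega$ and $\tan\varphi_0=(\zeta-\eta_0)/\omega$. Inverting the transforms gives

$$\dot y(t)\propto e^{-\zeta t}\cos(\omega t-\varphi_0),\qquad\delta(t)\propto e^{-\zeta t}\sin(\omega t+\vartheta-\varphi).$$

So $t^*=(\varphi_0+\pi/2)/\omega$ is at most $t_1=(\varphi+\pi/2)/\omega$.

The function $\delta(t)$ is positive and log-concave on $(0,(\pi-\vartheta+\varphi)/\omega)$, an interval that contains $t_1$. Convolution preserves log-concavity [15], so $\psi$ is positive and log-concave on the same interval. Thus $\dot\psi/\psi$ is nonincreasing there, and it suffices to prove that $\dot\psi(t_1)>0$.

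Direct integration gives

$$\psi(t)\propto e^{-\zeta t}\big[\sin\omega t-\omega t\cos(\omega t+2\vartheta-2\varphi)\big].$$

Differentiating at $t_1$, we find that $\dot\psi(t_1)$ has the sign of

$$J=\cos\vartheta\,\sin(2\vartheta-\varphi)-\sin(\vartheta+\varphi)+\Big(\frac\pi2+\varphi\Big)\cos(3\vartheta-\varphi).$$

In terms of $\chi=3\vartheta-\varphi\in[2\vartheta,4\vartheta]$, this is

$$J=\tfrac12\sin\chi+\tfrac12\sin(\chi-2\vartheta)-\sin(4\vartheta-\chi)+\Big(\frac\pi2+3\vartheta-\chi\Big)\cos\chi.$$

Both $\chi-2\vartheta$ and $4\vartheta-\chi$ lie in $[0,2\vartheta]\subset[0,\pi/3]$.

*Case $\chi\le\pi/3$.* Here $4\vartheta-\chi\le\chi$ and $\pi/2+\varphi\ge\pi/3$. So

$$J\ge-\tfrac12\sin\chi+\frac\pi3\cos\chi\ge\frac\pi6-\frac{\sqrt3}4>0.$$

*Case $\chi>\pi/3$.* Hold $\chi$ fixed and increase $\vartheta$ to $\pi/6$. This preserves $2\vartheta\le\chi\le4\vartheta$, and along the way

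$$\frac{\partial J}{\partial\vartheta}=-\cos(\chi-2\vartheta)-4\cos(4\vartheta-\chi)+3\cos\chi\le-\tfrac12-2+\tfrac32<0.$$

It is therefore enough to treat $\vartheta=\pi/6$, with $|\varphi|\le\pi/6$. In that case

$$J=\frac14\cos\varphi+\Big(\frac\pi2-\frac{3\sqrt3}4\Big)\sin\varphi+\varphi\sin\varphi\ \ge\ \frac{\sqrt3}8-\frac12\Big(\frac\pi2-\frac{3\sqrt3}4\Big)=\frac{\sqrt3}2-\frac\pi4>0.$$

∎
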